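\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}[1]{\noindent{\it Proof of #1}.\ }
\newcommand{\eop}{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}
\title{Sharp variance bounds in the two-sample KLR relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For independent samples of size $n\geq3$ from populations $X$ and $Y$ with
finite variances, and for $\lambda>0$, we consider Kagan's relation
\[
E\{\bar X-\lambda\bar Y\mid X_j-\bar X+Y_j-\bar Y,\ 1\le j\le n\}={\rm const}.
\]
For $\lambda=1$ and non-vanishing characteristic functions, Kagan showed that
$\var X\neq\lambda\var Y$ forces $X$ or $Y$ to have a Gaussian component. We
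show that this fails for every other $\lambda>0$.

Our main results concern the least variance $V(\lambda)$ of a solution $X$
when $Y$ is fixed and $\lambda\to0$. If $Y$ is infinitely divisible, then
$V(\lambda)=O(\lambda)$. Otherwise
$\liminf V(\lambda)/(\lambda^2\log(1/\lambda))^{1/3}>0$, and if in addition $Y$
is symmetric, then $\limsup V(\lambda)/(\lambda\log\log(1/\lambda))^{1/2}>0$.
We find the exact constants in both bounds and construct laws attaining them.
As a consequence, a law with finite variance is infinitely divisible if, for
infinitely many $d$, it becomes a $d$-th convolution power after the addition
of Gaussian noise of variance $o((d\log d)^{1/3})$. Here $o$ cannot be replaced
by $O$.
\end{abstract}

\section{Introduction and ancillary lemmas}

Let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ be independent samples of a fixed
size $n\geq3$ from the laws of $X$ and $Y$. Throughout, both laws have finite
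variance, and $R$ is the vector with components $X_j-\bar X+Y_j-\bar Y$. By the
KLR-theorem (Kagan, Linnik and Rao (1965)), only for Gaussian laws does the
sample mean have constant regression on the residuals. Kagan (2019) introduced
a two-sample version, with the statistic $a\bar X+b\bar Y$. For $a\ne0$ and
$\lambda=-b/a$ it reads
\begin{equation}\label{rel}
E\{\bar X-\lambda\bar Y\mid R\}={\rm const}.
\end{equation}
He settled three cases. For $\lambda<0$ both laws are Gaussian. For $\lambda=0$
the law of $X$ is Gaussian and that of $Y$ is arbitrary. For $\lambda=1$ and
non-vanishing characteristic functions, one law is the convolution of the other
with a Gaussian law, which is non-degenerate when the variances differ.

We ask how far the last two conclusions extend to other $\lambda>0$. Theorem 1
shows that the conclusion about a Gaussian component is confined to
$\lambda=1$. To examine the freedom of $Y$ near $\lambda=0$, fix $Y$ and set
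\[
V(\lambda)=\inf\{\var X:\ X\ \mbox{satisfies (\ref{rel})}\},
\qquad \inf\emptyset=\infty .
\]
Then $V(0)=0$ for every $Y$. Theorems 2 and 3 show that the rate at which
$V(\lambda)$ can approach this value has a gap. If $Y$ is infinitely divisible,
then $V(\lambda)=O(\lambda)$. If it is not, the best possible rate is
$(\lambda^2\log(1/\lambda))^{1/3}$. For symmetric laws the best rate that can
hold for all small $\lambda$ is $(\lambda\log\log(1/\lambda))^{1/2}$.

By Lemma 1 below, these are questions about real powers of a characteristic
function multiplied by a Gaussian factor. Without that factor such powers were
studied by Dugu\'e (1957) and by Albeverio, Gottschalk and Wu (1998). In that
setting it is classical that the existence of arbitrarily small powers implies
infinite divisibility. Our results determine how large a Gaussian factor this
implication tolerates; we know of no earlier quantitative result on this.

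Several ideas in the proofs have precedents. Albeverio {\it et al.}\ (1998) made
large fractional powers of a Bernoulli law positive by convolving with a Cauchy
law, and Lemma 2 and Theorem 1 use a finite-variance relative of that device.
We use the theorem of Marcinkiewicz (1939) that the exponential of a polynomial
of degree greater than two is not a characteristic function. Stability
estimates for it go back to Sapogov (1976, 1979); see also Golinskii (1991).
Lemma 3(a) is an estimate of this type, proved here because we need its exact
exponent. The representation in Lemma 4 is of the kind known for conditionally
positive definite functions of higher order (Gelfand and Vilenkin (1964),
Ch.~II). For standard facts on characteristic functions see Lukacs (1970).

\medskip
Shifts affect only the constant in (\ref{rel}), so we may take $EX=EY=0$. Let
$g$ and $f$ be the characteristic functions of $X$ and $Y$, and let
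$\sigma^2=\var Y$. If $f$ has no real zeros, $\log f$ denotes the continuous
branch vanishing at $0$, and
\[
\phi(t)=\log f(t)+\sigma^2t^2/2 .
\]
Thus $\phi\in C^2$, $\phi(0)=\phi'(0)=\phi''(0)=0$ and
$\re\phi(t)\le\sigma^2t^2/2$. The first lemma is Kagan's reduction to the
Cauchy equation, with an added remark on zeros.

\begin{lemma}
Let $\lambda>0$. If $f$ has no real zeros, then {\rm(\ref{rel})} holds iff
\begin{equation}\label{sol}
g(t)=\exp\{\lambda\phi(t)-vt^2/2\},
\end{equation}
where $v=\var X$. If $f(t_0)=0$ for a real $t_0$, then
$V(\lambda)\geq2/t_0^2$.
\end{lemma}

\pf{Lemma 1}
By uniqueness of Fourier transforms, (\ref{rel}) is equivalent to
\[
E\Big[(\bar X-\lambda\bar Y)\exp\Big\{i\sum_j\tau_j(X_j+Y_j)\Big\}\Big]=0
\quad\mbox{whenever}\quad\sum_j\tau_j=0 .
\]
Let $(-T,T)$ be the largest interval around $0$ on which $fg\neq0$. For $\tau_j$
in this interval the equation says that $\sum h(\tau_j)=0$, where
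$h=g'/g-\lambda f'/f$. Since $n\geq3$ and $h$ is continuous with $h(0)=0$, the
function $h$ is linear. Hence $g=f^\lambda e^{ct^2}$ on $(-T,T)$. If
$T<\infty$, continuity shows that both $f$ and $g$ vanish at $T$.

So if $f$ has no real zeros, then $T=\infty$ and (\ref{sol}) follows.
Conversely, (\ref{sol}) makes $h$ linear on the whole line and gives
(\ref{rel}). If $f(t_0)=0$, then $T\le|t_0|$ and
$1=|1-g(T)|\le t_0^2\var X/2$.
\eop

When $f$ has no real zeros, call $v$ {\it admissible} for $\lambda$ if the right
side of (\ref{sol}) is a characteristic function. It then belongs to a solution
$X$ with variance $v$. Multiplication by Gaussian factors and the continuity
theorem show that the admissible values form the half-line
$[V(\lambda),\infty)$. The solution with variance $v$ has a (non-degenerate)
Gaussian component iff $v>V(\lambda)$. If $Y$ is infinitely divisible, then
$f^\lambda$ is a characteristic function, so $V(\lambda)\le\lambda\sigma^2$.

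All our examples are built with the compound Poisson characteristic functions
\[
\Pi_{p,\ell}(t)=\exp\Big\{-\frac{p\,\ell^2t^2}{1+\ell^2t^2}\Big\},
\qquad p\geq0,\ \ell>0 .
\]
The jumps have intensity $p$ and a Laplace distribution with scale $\ell$. Such
a factor can remove a small negative part from a signed density.

\begin{lemma}
Let $q$ be real and integrable, with $\int q=1$, Fourier transform $\hat q$,
and $q(x)\geq-\eta e^{-2|x|}$ for some $\eta>0$. Put
$c=\int q^+(x)e^{-|x|}dx$. If $1\le\ell\le2$, $p>0$ and $p(c-2\eta)\geq4\eta$,
then $\hat q\,\Pi_{p,\ell}$ is a characteristic function.
\end{lemma}

\pf{Lemma 2}
Let $h(x)=e^{-|x|/\ell}/(2\ell)$. Then $h(x)\geq e^{-|x|}/4$ and
$e^{-|y|}\le h(x-y)/h(x)\le e^{|y|}$. Since $\int q^-(y)e^{|y|}dy\le2\eta$, we
get $q*h\geq(c-2\eta)h\geq0$, and then $q+p\,q*h\geq0$. Therefore
$e^{-p}\sum_{k\geq0}p^k\,q*h^{*k}/k!$ is a probability density. Its Fourier
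transform is $\hat q\,\Pi_{p,\ell}$.
\eop

For $m\in\{3,4\}$ and real $N>0$ set
\[
P(z)=\frac{z^2}{2}-\frac{z^m}{m(m-1)},\qquad
Q_N(t)=\exp\{NP(it/\sqrt N)\},\qquad I_m=\frac12-\frac1m .
\]
Explicitly, $I_3=1/6$, $I_4=1/4$, and
\[
Q_N(t)=\exp\Big\{-\frac{t^2}{2}-\frac{(it)^3}{6\sqrt N}\Big\}\quad(m=3),\qquad
Q_N(t)=\exp\Big\{-\frac{t^2}{2}-\frac{t^4}{12N}\Big\}\quad(m=4).
\]
The next lemma says that the correction needed to turn $Q_N$ into a
characteristic function has size $e^{-(I_m+o(1))N}$.

\begin{lemma}
{\rm(a)} Let $\beta>I_m$. For all large $N$ there is no characteristic function
of the form $Q_Ne^{r}$ with $|r(t)|\le e^{-\beta N}(t^2+t^6)$ for all real $t$.

{\rm(b)} Let $0<\beta<I_m$. There are $N_0$ and $\ep>0$ such that
\[
Q_N(t)\,\exp\{NS(it/\sqrt N)\}\,\Pi_{p,\ell}(t)
\]
is a characteristic function whenever $N\geq N_0$, $p\geq e^{-\beta N}$ and
$1\le\ell\le2$. Here $S=0$ if $m=3$. If $m=4$, then $S$ is any function analytic
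in the strip $|\re z|<2$, real for real $z$, with $|S(z)|\le\ep|z|^4$ in the
strip.
\end{lemma}

\pf{Lemma 3}
Put $K=P+S$, with $S=0$ in part (a). Let $q=q_N$ be the inverse Fourier
transform of $\exp\{NK(it/\sqrt N)\}$; it is real. Moving the line of
integration gives
\begin{equation}\label{shift}
q(x)=e^{NK(\theta)-\sqrt N\theta x}\,\frac{\sqrt N}{2\pi}
\int e^{N[K(\theta+iu)-K(\theta)]-i\sqrt Nxu}\,du .
\end{equation}
For $S=0$ and $-1<\theta<1$ the move is justified by the identity
\begin{equation}\label{real}
\re[P(\theta+iu)-P(\theta)]=-(1-\theta^{m-2})\frac{u^2}{2}-(m-3)\frac{u^4}{12}.
\end{equation}
In part (b) it will be justified by (\ref{decay}). Note also that
$\theta P'(\theta)-P(\theta)=\theta^2/2-\theta^m/m$, which equals $I_m$ at
$\theta=1$.

(a) In (\ref{shift}) take
\[
\theta=1-N^{-1/3},\qquad u=N^{-1/3}y,\qquad x=\sqrt NP'(\theta)+N^{-1/6}\xi,
\]
with $\xi$ fixed. By (\ref{real}) the integrand has modulus at most
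$e^{-y^2/2}$. By Taylor's formula it tends to
\[
\exp\{-(m-2)(y^2/2+(iy)^3/6)\}\,e^{-i\xi y}.
\]
The first factor is a Schwartz function with a real inverse Fourier transform,
and by Marcinkiewicz's theorem it is not a characteristic function. So for some
$\xi$ the limit of the integral in $y$ is negative. Consequently
\begin{equation}\label{neg}
\inf_x q_N(x)\le-e^{-(I_m+o(1))N}.
\end{equation}

Suppose that $G=Q_Ne^r$ is a characteristic function with $r$ as in (a). Both
$|G|$ and $|Q_N|$ are at most $1$, so $|G-Q_N|\le|r|$. Fix $s>1$ with
$s^{2m/(m-2)}I_m<\beta$ and put $N'=s^{2m/(m-2)}N$. Then
$Q_N(t)e^{-(s^2-1)t^2/2}=Q_{N'}(st)$. By Fourier inversion, the probability
density with characteristic function $G(t)e^{-(s^2-1)t^2/2}$ differs from
$s^{-1}q_{N'}(x/s)$ by at most $C_se^{-\beta N}$ at every $x$. For large $N$
this contradicts (\ref{neg}).

(b) Choose $0<\theta_0<1$ and $\beta'$ with
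$\beta<\beta'<\theta_0^2/2-\theta_0^m/m$. The constants below do not depend on
$N$ or $S$. By Cauchy's estimates, the first three derivatives of $S$ are
$O(\ep)$ in the square $|\re z|,|\im z|\le1$. As $S'(\theta)$ is real, the
quantity $\re[S(\theta+iu)-S(\theta)]$, $|\theta|\le1$, is $O(\ep u^2)$ for
$|u|\le1$. It is $O(\ep u^4)$ for $|u|\geq1$. So by (\ref{real}), if $\ep$ is
small enough, there is $c_0>0$ such that
\begin{equation}\label{decay}
\re[K(\theta+iu)-K(\theta)]\le-c_0u^2,\qquad|\theta|\le\theta_0,\ u\in\mathbb R .
\end{equation}
In particular $K''(\theta)\geq2c_0$ for these $\theta$. Decreasing $\ep$, we
also have $\theta K'(\theta)-K(\theta)>\beta'$ at $\theta=\pm\theta_0$.

Take $x=\sqrt NK'(\theta)$ and $u=y/\sqrt N$ in (\ref{shift}). By (\ref{decay})
and the boundedness of $K'''$ in the square, the integral in $y$ equals
$\sqrt{2\pi/K''(\theta)}+o(1)$, uniformly in $|\theta|\le\theta_0$ and $S$.
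Hence, for large $N$, $q$ is positive on the interval
\[
\mathcal J=[\sqrt NK'(-\theta_0),\,\sqrt NK'(\theta_0)]
\subset[-C\sqrt N,\,C\sqrt N].
\]
Outside $\mathcal J$, formula (\ref{shift}) with $\theta=\pm\theta_0$ gives
\[
|q(x)|\le C\exp\{-\beta'N-\theta_0\sqrt N\,{\rm dist}(x,\mathcal J)\}.
\]
Thus $q$ is integrable, $\int q=1$, and for large $N$ we have
$q(x)\geq-\eta e^{-2|x|}$ with $\eta=e^{-\beta'N+O(\sqrt N)}=o(p)$. Finally,
(\ref{decay}) at $\theta=0$ shows that $q$ tends to the standard normal density
uniformly in $x$ and $S$. So the number $c$ of Lemma 2 stays bounded away from
zero, and that lemma applies.
\eop

\section{The main results}

We begin with the Gaussian component.

\begin{theorem}
Let $\lambda>0$, and consider solutions of {\rm(\ref{rel})} with finite
variances and non-vanishing characteristic functions.

{\rm(i)} If $\lambda$ is an integer and $\var X>\lambda\var Y$, then $X$ has a
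Gaussian component.

{\rm(ii)} There is a single $Y$ without a Gaussian component such that, for every
non-integer $\lambda>0$, some solution $X$ has $\var X>\lambda\var Y$ and no
Gaussian component.

Consequently, $\lambda=1$ is the only positive value for which
$\var X\neq\lambda\var Y$ forces $X$ or $Y$ to have a Gaussian component.
\end{theorem}

\pf{Theorem 1}
For integer $\lambda$ the function $f^\lambda$ is a characteristic function.
Hence $V(\lambda)\le\lambda\sigma^2$, which gives (i).

For (ii) let $Y$ have, before centering, the characteristic function
\[
f(t)=\frac{1+e^{-7}e^{it}}{1+e^{-7}}\;\Pi_{1,1}(t).
\]
It has no real zeros. The law has an atom, so it has no Gaussian component. We
have
\[
f^\lambda(t)=\Pi_{\lambda,1}(t)\sum_{k\geq0}b_ke^{ikt},\qquad
b_k=(1+e^{-7})^{-\lambda}\binom{\lambda}{k}e^{-7k}.
\]
This is the Fourier transform of a finite signed measure whose atom at $k$ is
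$e^{-\lambda}b_k$. For non-integer $\lambda$ some $b_k$ is negative, so
$V(\lambda)>\lambda\sigma^2$. It remains to show that $V(\lambda)<\infty$, since
the solution with variance $V(\lambda)$ has no Gaussian component.

Let $\gamma_s$ be the centered normal density with variance $s\geq1$, and let
\[
q(x)=\sum_kb_k\gamma_s(x-k)=\gamma_s(x)\sum_kb_ke^{kx/s-k^2/(2s)} .
\]
The number $C=\sum|b_k|e^{6k}$ is finite. So as $s\to\infty$ the last sum
differs by $o(1)$, uniformly in $x\le6s$, from
\[
\sum_kb_ke^{kx/s}=\Big(\frac{1+e^{x/s-7}}{1+e^{-7}}\Big)^\lambda\geq b_0 .
\]
Thus $q\geq b_0\gamma_s/2$ on $(-\infty,6s]$ for large $s$. For $x>6s$ the
inequality $\gamma_s(y)\le e^{18s-6y}$ gives
$|q(x)|\le Ce^{18s-6x}\le Ce^{-6s}e^{-2x}$. In Lemma 2 we may therefore take
$\eta=Ce^{-6s}$, while $c$ is at least a positive constant times $s^{-1/2}$.
Hence $\hat q(t)\Pi_{\lambda,1}(t)=f^\lambda(t)e^{-st^2/2}$ is a characteristic
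function for large $s$. This proves (ii).

The last assertion follows from (i) and (ii), because interchanging $X$ and $Y$
replaces $\lambda$ by $1/\lambda$.
\eop

We now fix $Y$ and let $\lambda\to0$. The exact constant in the lower bound is
determined by the behavior of $\log f$ at infinity.

\begin{theorem}
{\rm(i)} Let $Y$ have finite variance and not be infinitely divisible. Then
\[
L=\liminf_{\lambda\to0}\frac{V(\lambda)}{(2\lambda^2\log(1/\lambda))^{1/3}}>0 .
\]
More precisely, if $L<\infty$, then $f$ has no real zeros, the limit
$\kappa=\lim_{t\to\infty}6\log f(t)/(it)^3$ exists and is real and non-zero, and
$L\geq|\kappa|^{2/3}$.

{\rm(ii)} For every real $\kappa\neq0$ there is a law that is not infinitely
divisible, has all moments and this value of $\kappa$, and satisfies
\[
V(\lambda)\sim(2\kappa^2\lambda^2\log(1/\lambda))^{1/3},\qquad\lambda\to0 .
\]
\end{theorem}

\pf{Theorem 2}
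(i) Suppose that $L<\infty$. By Lemma 1, $f$ has no real zeros. For an
admissible $v$ let $\mu$ be the law with characteristic function (\ref{sol}),
and put $M_\lambda(dx)=\lambda^{-1}x^2\mu(dx)$. We have
\[
\int e^{itx}x^2\mu(dx)=-g''(t)
=g(t)\,[v-\lambda\phi''(t)-(\lambda\phi'(t)-vt)^2].
\]
As $\lambda,v\to0$ we also have $g(t)=1-vt^2/2+O(\lambda+v^2)$, and therefore
\begin{equation}\label{exp}
\int(e^{itx}-1)M_\lambda(dx)
=-\phi''(t)-\frac{3v^2}{2\lambda}\,t^2+O\Big(\lambda+v+\frac{v^3}{\lambda}\Big),
\end{equation}
uniformly for bounded $t$.

Take $v=V(\lambda)$ along a sequence realizing $L$. Then $v^2/\lambda\to0$, so
by (\ref{exp}) the function $e^{-\phi''}$ is a locally uniform limit of compound
Poisson characteristic functions. It is thus an infinitely divisible
characteristic function. By the L\'evy--Khintchine formula,
\[
-\phi''(t)=i\gamma t-ct^2+\int(e^{itx}-1-itx\mathbf 1_{|x|\le1})M(dx)
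\]
with $\gamma$ real, $c\geq0$ and a L\'evy measure $M$. Integrating the real part
twice, we get
\[
\frac{ct^4}{12}+\int\Big(\frac{t^2}{2}-\frac{1-\cos tx}{x^2}\Big)M(dx)
=\re\phi(t)\le\frac{\sigma^2t^2}{2}.
\]
The integrand is non-negative. Divide by $t^2$ and let $t\to\infty$. Fatou's
lemma gives $c=0$ and $M(\mathbb R)\le\sigma^2$. Hence
$-\phi''(t)=i\kappa t+\int(e^{itx}-1)M(dx)$ for a real $\kappa$, and
\begin{equation}\label{cubic}
|\phi(t)-\kappa(it)^3/6|\le\sigma^2t^2 .
\end{equation}
So $\kappa$ is the limit in the statement. If $\kappa=0$, then
$-(\log f)''=\sigma^2-\phi''$ is the Fourier transform of the finite positive
measure $M+(\sigma^2-M(\mathbb R))\delta_0$. This is Kolmogorov's representation
of an infinitely divisible law, contrary to our assumption. Thus $\kappa\neq0$.
Changing the signs of $X$ and $Y$ if necessary, assume that $\kappa<0$.

Suppose that $L^3<B\kappa^2$ for some $B<1$. Then
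$v=(2B\kappa^2\lambda^2\log(1/\lambda))^{1/3}$ is admissible along a sequence
$\lambda\to0$. By (\ref{cubic}), $g(t/\sqrt v)=Q_N(t)e^{r(t)}$ with $m=3$,
\[
N=\frac{v^3}{\kappa^2\lambda^2}=2B\log\frac1\lambda,\qquad
|r(t)|\le\frac{\sigma^2\lambda}{v}\,t^2 .
\]
Here $\sigma^2\lambda/v=\lambda^{1/3+o(1)}=e^{-(1+o(1))N/(6B)}$. Since
$1/(6B)>I_3$, this contradicts Lemma 3(a). Therefore $L^3\geq\kappa^2$.

(ii) Again we may assume that $\kappa<0$. Let
\[
\chi(t)=\frac{\kappa(it)^3}{6}
-\sum_{j\geq1}\frac1{j^2}\,\frac{t^2}{1+4^{-j}t^2}.
\]
Fix $B>1$, and put $s=(2B\kappa^2\lambda^2\log(1/\lambda))^{1/3}$ and
$G(t)=\exp\{\lambda\chi(t)-st^2/2\}$. Then, with $m=3$ and
$N=2B\log(1/\lambda)$,
\[
G(t/\sqrt s)=Q_N(t)\prod_{j\geq1}\Pi_{p_j,\ell_j}(t),\qquad
\ell_j=\frac{2^{-j}}{\sqrt s},\quad p_j=\frac{\lambda4^j}{j^2}.
\]
For small $\lambda$ there is an index $j$ with $1\le\ell_j<2$. For this index
$j=O(\log(1/\lambda))$, and $p_j=\lambda^{1/3+o(1)}=e^{-(1+o(1))N/(6B)}$. Now
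$1/(6B)<I_3$, so $Q_N\Pi_{p_j,\ell_j}$ is a characteristic function by Lemma
3(b). The product of the other factors converges locally uniformly and is also
a characteristic function. Hence $G$ is one for all small $\lambda$.

Apply this once, with $B=2$ and $\lambda=1/d$ for a large integer $d$, and
define $Y$ by $f=G^d=\exp\{\chi(t)-s_0t^2/2\}$. The function $f$ is analytic near
$0$, so $Y$ has all moments. The law is not infinitely divisible, because
$\log f$ is not $O(t^2)$ at infinity. For every $B>1$ and all small $\lambda$,
the function $G$ has the form (\ref{sol}) for this $Y$, with $v=s+O(\lambda)$.
Thus $V(\lambda)\le(1+o(1))s$. Letting $B\downarrow1$ and using (i) completes
the proof.
\eop

A symmetric law has no cubic term, so its bound must be larger. In this case
the bound valid at every small $\lambda$ and the bound valid infinitely often
are different, and the second has the form of a law of the iterated logarithm.

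\begin{theorem}
Let $Y$ be symmetric, have finite variance and not be infinitely divisible.

{\rm(i)} $V(\lambda)/\sqrt\lambda\to\infty$ as $\lambda\to0$.

{\rm(ii)} With $\lambda$ running through $1/d$, $d=3,4,\ldots$,
\[
U=\limsup\frac{V(\lambda)}{\sqrt{2\lambda\log\log(1/\lambda)}}>0 .
\]
More precisely, if $U<\infty$, then $f$ has no real zeros, the limit
$A=-\lim_{t\to\infty}24\log f(t)/t^4$ exists in $(0,\infty)$, and
$U\geq\sqrt A$.

Both statements are sharp within this class of laws.

{\rm(iii)} For every $A>0$ there is such a law, with all moments and this value
of $A$, for which $V(\lambda)\le(1+o(1))\sqrt{2A\lambda\log\log(1/\lambda)}$ as
$\lambda\to0$ through real values.

{\rm(iv)} If $\omega(\lambda)\to\infty$ as $\lambda\to0$, there is such a law,
with all moments, for which
$\liminf_{\lambda\to0}V(\lambda)/(\omega(\lambda)\sqrt\lambda)=0$.
\end{theorem}

The lower bounds rest on a representation of $\phi$. Put
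$D(y)=1-\cos y-y^2/2+y^4/24$. Then $0\le D(y)\le\min(y^4/24,y^6/720)$, and $D(y)$
is at least a positive constant times $\min(y^4,y^6)$. Also $D(y)/y^4\to1/24$ as
$|y|\to\infty$.

\begin{lemma}
Let $Y$ be as in Theorem 3, with
$\liminf_{\lambda\to0}V(\lambda)^3/\lambda=0$. Then $f$ has no real zeros, and
there are a real $\alpha$ and a positive measure $\nu$ on
$\mathbb R\setminus\{0\}$, with $\int\min(x^2,x^6)\,d\nu<\infty$, such that for
every $0<\rho\le1$
\begin{equation}\label{rep}
\phi(t)=-\frac{A(\rho)t^4}{24}-\int_{|x|\le\rho}D(tx)\,d\nu
+\int_{|x|>\rho}\Big(\cos tx-1+\frac{t^2x^2}{2}\Big)d\nu,
\end{equation}
where $A(\rho)=\alpha+\int_{\rho<|x|\le1}x^4d\nu$. The number $A=A(0+)$ lies in
$(0,\infty]$ and equals $-\lim_{t\to\infty}24\log f(t)/t^4$. If $0<\rho\le1$ and
$\rho^2$ is admissible for $\lambda$, then
\begin{equation}\label{apriori}
\Delta(\rho):=\int_{|x|\le1}\min(x^4,x^6/\rho^2)\,d\nu\le C(1+\rho^4/\lambda),
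\end{equation}
where $C$ depends only on $Y$.
\end{lemma}

\pf{Lemma 4}
Lemma 1 excludes zeros, and $\phi$ is real and even. Take a sequence
$\lambda\to0$ and admissible $v>0$ with $v^3/\lambda\to0$. The term
$3v^2t^2/(2\lambda)$ in (\ref{exp}) may now be unbounded. It cancels if we use
the identity $(1-\cos y)^2=2(1-\cos y)-(1-\cos2y)/2$, which gives
\[
\int(1-\cos tx)^2M_\lambda(dx)\to2\phi''(t)-\phi''(2t)/2
\]
locally uniformly. The limit is continuous and vanishes at $0$. The average of
$(1-\cos tx)^2$ over $0\le t\le\tau$ is at least a positive absolute constant
times $\min(1,\tau^4x^4)$. Taking $\tau=1$, and then small $\tau$, we see that
the measures $\min(1,x^4)M_\lambda(dx)$ are bounded and tight. Let $W$ be the
weak limit of a subsequence.

The function
\[
H_t(x)=\frac{1-\cos tx-t^2(1-\cos x)}{\min(1,x^4)},\qquad
H_t(0)=\frac{t^2-t^4}{24},
\]
is bounded and continuous in $x$. So (\ref{exp}) gives
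$\phi''(t)-t^2\phi''(1)=\int H_t\,dW$. Define $\nu$ by
$\min(x^2,x^6)\,d\nu=dW$ on $x\neq0$. The function
$1-\cos x-\mathbf 1_{|x|\le1}x^2/2$ is $O(\min(1,x^4))$. Collecting the multiples
of $t^2$, we thus obtain, for some real $\alpha$,
\[
\phi''(t)=-\frac{\alpha t^2}{2}-\frac{W\{0\}t^4}{24}
+\int\Big(1-\cos tx-\mathbf 1_{|x|\le1}\frac{t^2x^2}{2}\Big)x^2\,d\nu .
\]
Two integrations give
\begin{equation}\label{rep1}
-\phi(t)=\frac{\alpha t^4}{24}+\frac{W\{0\}t^6}{720}+\int_{|x|\le1}D(tx)\,d\nu
-\int_{|x|>1}\Big(\cos tx-1+\frac{t^2x^2}{2}\Big)d\nu .
\end{equation}
The last integral is $O(t^2)$.

If $\rho^2\le1$ is admissible for $\lambda$, the corresponding $g$ satisfies
$g(1/\rho)\geq1/2$. Hence $-\lambda\phi(1/\rho)\le1$, and (\ref{rep1}) yields
\[
W\{0\}\rho^{-2}+\Delta(\rho)\le C(1+\rho^4/\lambda).
\]
This proves (\ref{apriori}). Taking $\rho^2=v$ along our sequence gives
$W\{0\}\le C(v+v^3/\lambda)\to0$. So $W\{0\}=0$, and (\ref{rep}) is a
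rearrangement of (\ref{rep1}).

By (\ref{rep1}), $-24\phi(t)/t^4\to A$; use dominated convergence if $A<\infty$
and Fatou's lemma otherwise. Suppose that $A\le0$. Letting $\rho\to0$ in
(\ref{rep}) gives
\[
\frac{|A|t^4}{24}+\int\Big(\cos tx-1+\frac{t^2x^2}{2}\Big)d\nu
=\phi(t)\le\frac{\sigma^2t^2}{2}.
\]
As before, Fatou's lemma shows that $A=0$ and $\int x^2d\nu\le\sigma^2$. Then
\[
\log f(t)=-\Big(\sigma^2-\int x^2d\nu\Big)\frac{t^2}{2}+\int(\cos tx-1)\,d\nu,
\]
so $Y$ is infinitely divisible. This contradiction proves that $A>0$.
\eop

\pf{Theorem 3}
Note that $A(\rho)\le|\alpha|+\Delta(\rho)$ in Lemma 4.

(i) Otherwise there is a constant $w>0$ such that
$V(\lambda)\le\sqrt{w\lambda}$ along a sequence $\lambda\to0$. Lemma 4 applies,
and $v=\sqrt{w\lambda}$ is admissible along this sequence. By (\ref{apriori}),
$0<A<\infty$. The characteristic functions $g(t/\sqrt v)$ then converge to
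$\exp\{-t^2/2-At^4/(24w)\}$, contrary to Marcinkiewicz's theorem.

(ii) Suppose that $U<\infty$. Lemma 4 applies, and it suffices to prove that
$A\le U^2$. Assume instead that $U^2<BA$ for some $0<B<1$, where $A=\infty$ is
allowed. We shall see that positivity requires some mass of $\nu$ near every
small scale $\rho$, and that these requirements add up to more than
(\ref{apriori}) permits.

For small $\rho$ write $\Lambda=\log\log(1/\rho)$. Given $w_0$ with
$1\le w_0\le\log(1/\rho)$, put
\[
\lambda=1/\lceil w_0\rho^{-4}\rceil,\qquad w=\rho^4/\lambda=w_0+o(1).
\]
Then $\log\log(1/\lambda)=\Lambda+O(1)$. By the definition of $U$, if
$w_0\geq(2U^2+\ep)\Lambda$ with a fixed $\ep>0$, then $v=\rho^2$ is admissible
for $\lambda$ whenever $\rho$ is small.

First take $w_0=(2U^2+1)\Lambda$. Then (\ref{apriori}) gives
\begin{equation}\label{budget}
\Delta(\rho)=O(\Lambda),\qquad A(\rho)=O(\Lambda).
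\end{equation}
Next take $w_0=2BA(\rho)\Lambda$. This choice is allowed for small $\rho$, by
(\ref{budget}) and because $BA(\rho)\to BA>U^2$. By (\ref{rep}),
$g(t/\rho)=Q_N(t)e^{r(t)}$ with $m=4$,
\[
N=\frac{2w}{A(\rho)}=(4B+o(1))\Lambda,\qquad
|r(t)|\le\frac{\delta(\rho)}{w}\,(t^2+t^6),
\]
where
\[
\delta(\rho)=\int\min(x^6/\rho^2,\ \rho^2x^2)\,d\nu .
\]
Apply Lemma 3(a) with $1/4<\beta<1/(4B)$, and fix $B'$ with $4B\beta<B'<1$. As
$w\geq1$, we obtain for all small $\rho$
\[
\delta(\rho)\geq e^{-\beta N}\geq(\log(1/\rho))^{-B'} .
\]
Therefore $\int_\rho^1\delta(u)\,du/u$ is at least a positive constant times
$(\log(1/\rho))^{1-B'}$ for small $\rho$. On the other hand,
\[
\int_\rho^1\min(x^6/u^2,\ u^2x^2)\,\frac{du}{u}\le\min(x^2,\ x^4,\ x^6/\rho^2).
\]
So by Tonelli's theorem and (\ref{budget}),
\[
\int_\rho^1\delta(u)\,\frac{du}{u}\le\Delta(\rho)+\int_{|x|>1}x^2\,d\nu
=O(\log\log(1/\rho)).
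\]
This contradiction proves (ii).

\smallskip
Parts (iii) and (iv) come from one construction. Take $A>0$ and $a_j\geq0$ with
$\sum a_j<\infty$, and define
\begin{equation}\label{ex}
\phi(t)=-\frac{At^4}{24}+\sum_{j\geq1}\frac{a_jt^4}{1+4^{-j}t^2}.
\end{equation}
This function is analytic near $0$, and $-24\phi(t)/t^4\to A$. Let $\lambda$ and
$N$ vary so that $N\to\infty$ and $s=\sqrt{AN\lambda/2}\to0$. Put
$\ell_j=2^{-j}/\sqrt s$, and let $j_*$ be the index with $1\le\ell_{j_*}<2$. We
claim that if
\begin{equation}\label{cond}
a_{j_*}\geq e^{-\beta N}\quad\mbox{for a fixed }\beta<1/4,
\end{equation}
then $\exp\{\lambda\phi(t)-vt^2/2\}$ is eventually a characteristic function for
some $v=(1+o(1))s$.

Let $J$ be the least index with $\ell_J\sqrt N\le1/2$. Then $J>j_*\to\infty$ and
$4^J<16N/s$. Set $v=s+2\lambda\sum_{j\le J}4^ja_j$. Since $a_j\to0$,
\[
0\le\frac vs-1\le\frac{64}{A}\sum_{j\le J}4^{j-J}a_j\to0 .
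\]
For $j\le J$ use the identity
\[
\frac{t^4}{1+4^{-j}t^2}=4^jt^2-\frac{4^jt^2}{1+4^{-j}t^2}.
\]
For $G(t)=\exp\{\lambda\phi(t)-vt^2/2\}$ it gives, with $m=4$,
\[
G(t/\sqrt s)=Q_N(t)\,\exp\{NS(it/\sqrt N)\}\prod_{j\le J}\Pi_{p_j,\ell_j}(t),
\]
where
\[
p_j=\lambda16^ja_j,\qquad
S(z)=\frac2A\sum_{j>J}\frac{a_jz^4}{1-N\ell_j^2z^2}.
\]
For $j>J$ we have $N\ell_j^2\le1/16$, so the denominators have real part at least
$3/4$ in the strip $|\re z|<2$. Hence $S$ is analytic there, and
$|S(z)|\le3A^{-1}|z|^4\sum_{j>J}a_j=o(1)|z|^4$. Moreover,
$p_{j_*}\geq a_{j_*}/(8AN)$. By (\ref{cond}), Lemma 3(b) applies, with a slightly
larger $\beta$, to the first two factors together with
$\Pi_{p_{j_*},\ell_{j_*}}$. The remaining factors are characteristic functions,
and the claim follows.

Whenever the claim applies to some $\lambda=1/d$, the function $f=G^d$ defines a
symmetric law $Y$ whose function $\phi$ is (\ref{ex}). This law has all moments.
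It is not infinitely divisible, since $\log f$ is not $O(t^2)$. For this $Y$ the
claim says that $V(\lambda)\le(1+o(1))s$ under (\ref{cond}).

(iii) Take $a_j=1/(j\log^2(j+1))$ and $N=4B\log\log(1/\lambda)$ with $B>1$. Then
$j_*$ is of order $\log(1/\lambda)$, so $a_{j_*}=e^{-(1+o(1))N/(4B)}$ and
(\ref{cond}) holds for all small $\lambda$. Here
$s=\sqrt{2AB\lambda\log\log(1/\lambda)}$. The function $\phi$ does not depend on
$B$, so we may let $B\downarrow1$.

(iv) Take $A=2$ and $N_k=5k$. Choose $\lambda_k=1/d_k$, with integers $d_k$
growing so fast that $\omega(\lambda_k)\geq k$ and the indices $j_*=j_k$
corresponding to $s_k=\sqrt{5k\lambda_k}$ are positive and strictly increasing.
Put $a_{j_k}=e^{-k}$, and $a_j=0$ for all other $j$. Then (\ref{cond}) holds with
$\beta=1/5$, and
$V(\lambda_k)\le(1+o(1))\sqrt{5k\lambda_k}=o(\omega(\lambda_k)\sqrt{\lambda_k})$.
\eop

Theorems 2 and 3 have a consequence that does not mention regression. Call a
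random variable {\it $d$-divisible} if it is distributed as a sum of $d$
independent identically distributed variables.

\begin{corollary}
Let $Y$ have finite variance, and let $\xi_d$ be centered Gaussian variables,
independent of $Y$, with variances $\tau_d\geq0$. Each of the following
conditions implies that $Y$ is infinitely divisible.

{\rm(a)} $\tau_d=o((d\log d)^{1/3})$, and $Y+\xi_d$ is $d$-divisible for
infinitely many $d$.

{\rm(b)} $Y$ is symmetric, $\tau_d=O(\sqrt d)$, and $Y+\xi_d$ is $d$-divisible
for infinitely many $d$.

{\rm(c)} $Y$ is symmetric, $\tau_d=o(\sqrt{d\log\log d})$, and $Y+\xi_d$ is
$d$-divisible for all large $d$.

In {\rm(a)} and {\rm(c)} one cannot replace $o$ by $O$. In {\rm(b)} one cannot
replace $\sqrt d$ by $\omega_d\sqrt d$ for any sequence $\omega_d\to\infty$.
\end{corollary}

\pf{Corollary 1}
Suppose that $g^d(t)=f(t)e^{-\tau_dt^2/2}$ for a characteristic function $g$. The
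corresponding law is centered and has variance $v=(\sigma^2+\tau_d)/d$, which
tends to $0$ in each case. A real zero $t_0$ of $f$ would be a zero of $g$, and
this is impossible once $vt_0^2<2$. Hence $g$ has the form (\ref{sol}) with
$\lambda=1/d$, and $V(1/d)\le(\sigma^2+\tau_d)/d$. Now apply Theorems 2(i), 3(i)
and 3(ii). Conversely, in the examples of these theorems $Y+\xi_d$ is
$d$-divisible as soon as $\tau_d\geq dV(1/d)$.
\eop

Finally, Kagan (2019) also treats a two-sample analogue of the characterization
by the sample variance due to Lukacs (1942). With a general $\lambda>0$ and
$n\geq2$ it is
\begin{equation}\label{sv}
E\{s_X^2-\lambda s_Y^2\mid\bar X+\bar Y\}={\rm const},
\end{equation}
where $s_X^2$ and $s_Y^2$ are the unbiased sample variances. Wherever $g\ne0$ we
have $E[s_X^2e^{it\sum X_j}]=-(\log g)''(t)\,g^n(t)$, and similarly for $Y$. So
on the interval $(-T,T)$ of Lemma 1, the Fourier form of (\ref{sv}) says that
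$(\log g)''-\lambda(\log f)''$ is constant. The rest of the proof of Lemma 1 is
unchanged. Therefore Theorems 1--3 also hold with (\ref{sv}) in place of
(\ref{rel}).

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Marcinkiewicz, J. Sur une propri\'et\'e de la loi de Gauss. {\it Math. Z.},
{\bf 44} (1939), 612--618.

Lukacs, E. A characterization of the normal distribution. {\it Ann. Math.
Statist.}, {\bf 13} (1942), 91--93.

Dugu\'e, D. {\it Arithm\'etique des lois de probabilit\'es}. M\'emorial des
Sciences Math., {\bf 137}, Gauthier-Villars, Paris (1957).

Gelfand, I. M., Vilenkin, N. Ya. {\it Generalized Functions, Vol. 4}. Academic
Press, New York (1964).

Kagan, A. M., Linnik, Yu. V., Rao, C. R. On a characterization of the normal law
based on a property of the sample average. {\it Sankhy\=a}, {\bf A 27} (1965),
405--406.

Lukacs, E. {\it Characteristic Functions}, 2nd ed. Griffin, London (1970).

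Sapogov, N. A. Stability for the Marcinkiewicz theorem. Case of a fourth-degree
polynomial (in Russian). {\it Zap. Nauchn. Sem. LOMI}, {\bf 61} (1976),
107--124.

Sapogov, N. A. The problem of stability for J. Marcinkiewicz's theorem (in
Russian). {\it Zap. Nauchn. Sem. LOMI}, {\bf 87} (1979), 104--124.

Golinskii, L. B. Stability estimates in the theorem of J. Marcinkiewicz.
{\it J. Soviet Math.}, {\bf 57} (1991).

Albeverio, S., Gottschalk, H., Wu, J.-L. Partly divisible probability
distributions. {\it Forum Math.}, {\bf 10} (1998); arXiv:math/0501183.

Kagan, A. M. The KLR-theorem revisited. arXiv:1902.06800 (2019).

\endgroup
\end{document}
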